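# Quantum Data Fitting Algorithm without Post-selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a quantum algorithm for regularized least squares fitting that consumes a single copy of the label state $|y\rangle$, whatever the condition number $\kappa$ of the data matrix $F$. The hyper-parameter $\gamma$, which Li, Wang, Luo and Feng draw in advance, is here the outcome of a measurement. For invertible $F$ the algorithm never fails. A run that returns $\gamma\le1$ with precision $\epsilon$ makes $O(\gamma^{-1/2}\log(1/\epsilon))$ queries to $F$, which is optimal for every such $\gamma$. When the objective is prescribed, $k$ copies give a regularized solution with expected excess loss at most $1/(k+1)$ as $\epsilon\to0$, and this is the exact minimax value. In contrast, $\Omega(\kappa)$ copies are needed if $\gamma$ is independent of the labels, and $\Omega(\log\kappa)$ under any deterministic tuning rule.

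## I. Introduction

Many quantum machine learning algorithms follow the linear system solver of Harrow, Hassidim and Lloyd [1]. They apply a non-unitary filter to an input state and post-select, so the input must be prepared many times. The Quantum Data Fitting (QDF) algorithm of Wiebe, Braun and Lloyd [2] is an early example.

Li, Wang, Luo and Feng [3] extended QDF to regularized fitting with non-sparse matrices. Unusually, their algorithm generates its own hyper-parameter. For singular values in $[1/\kappa,1]$, it draws $\gamma$ log-uniformly from $[\kappa^{-2},1]$ and then applies the filter
$$h_\gamma(\lambda)=\frac{\sqrt\gamma\,\lambda}{\lambda^2+\gamma}.$$
This takes $O(\kappa/\log\kappa)$ rounds of amplitude amplification on average. We ask: *if the algorithm may generate $\gamma$, does it need to post-select at all?*

It does not. The squared filters integrate to one against the log-uniform measure, and against no other measure. They therefore define a measurement whose outcome is $\gamma$ and whose post-measurement state is the regularized solution for that $\gamma$. Theorem 4, our main result, implements it at optimal query cost. Theorem 5 steers it towards a prescribed objective, and Theorems 6 and 7 give the lower bounds. At constant precision, the optimal worst-case costs are as follows.

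| How $\gamma$ is obtained | Copies of the label state | Calls to its preparation circuit |
|---|---|---|
| Independently of the labels | $\Theta(\kappa)$ | $\Theta(\sqrt\kappa)$ |
| From a finite grid, by a rule that sees all the data for free | $\Theta(\log\kappa)$ | $\Theta(\sqrt{\log\kappa})$ |
| By measurement | $1$ | $1$ |

***Related Works.*** Regression with block-encoded matrices is studied in [4, 5]. For linear systems, Low and Su [6] showed that $\Theta(\kappa/\|F^{-1}y\|)$ state preparations are optimal. Gao, Ji and Liu [7] attain this together with $O(\kappa\log(1/\epsilon))$ matrix queries, given a norm estimate, and Dalzell, Li and Su [8] replace $\kappa$ by an effective condition number. Montanaro and Shao [9] proved that a one-way message from the holder of $y$ needs $\Omega(\kappa^2)$ qubits. All these works fix the target state beforehand. The algorithms of [10, 11] tune $\gamma$ by estimating a criterion from many preparations.

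The integral identity we use is elementary. It is a wavelet admissibility condition [12], and the same operators occur in the derivative of the matrix logarithm [13]. Dyadic stages come from variable-time algorithms [14], and rejected branches are reused in [15]. Our subroutine is vector-valued signal processing [16, 17]. The lower bounds use the hybrid method [18] and the parity method of [19] (see [20] for linear systems). To our knowledge, the single-copy algorithm and the bounds for a freely generated $\gamma$ are new.

## II. Regularized Least Squares Fitting

Let $F$ have spectral norm at most 1, and let $y$ be a unit vector with $F^\dagger y\ne0$. For $\gamma>0$, the objective, its minimizer and its optimal value are
$$\mathcal L_\gamma(w)=\|Fw-y\|^2+\gamma\|w\|^2,\qquad w_\gamma=(F^\dagger F+\gamma I)^{-1}F^\dagger y,\qquad J(\gamma)=\mathcal L_\gamma(w_\gamma).$$
We write $|w_\gamma\rangle$ for the normalized state. Hermitian dilation only pads $y$ and $w_\gamma$ with zeros, so we take $F=\sum_i\lambda_iv_iv_i^\dagger$ to be $N\times N$ Hermitian, possibly singular. With $y=\sum_i\beta_iv_i$,
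$$w_\gamma=K_\gamma(F)y,\qquad K_\gamma(\lambda)=\frac{\lambda}{\lambda^2+\gamma},\qquad J(\gamma)=\sum_i|\beta_i|^2\frac{\gamma}{\lambda_i^2+\gamma}.$$
The function $J$ increases from the least squares residual $J(0)=\min_w\|Fw-y\|^2$ to $J(\infty)=1$. We set $w_\infty=0$.

**Lemma 1.** *For $g>0$,*
$$\int_g^\infty K_\gamma(\lambda)^2\,d\gamma=\frac{\lambda^2}{\lambda^2+g},\qquad J'(\gamma)=\|w_\gamma\|^2.\tag{1}$$
*Hence $\int_0^\infty h_\gamma(\lambda)^2\,\nu(d\gamma)=1$ for all $\lambda\neq0$ when $\nu(d\gamma)=d\gamma/\gamma$. No other positive measure satisfies this on an open interval of $\lambda$.*

*Proof.* Eq. (1) follows by differentiation, and $h_\gamma^2=\gamma K_\gamma^2$. For uniqueness, suppose that $\int(x+\gamma)^{-2}\gamma\,\nu(d\gamma)=1/x$ on an interval of $x=\lambda^2$. By analyticity this holds for all $x>0$. Since $(x+\gamma)^{-2}=\int_0^\infty te^{-t(x+\gamma)}dt$, uniqueness of Laplace transforms gives $\int e^{-t\gamma}\gamma\,\nu(d\gamma)=1/t$. Applying it again gives $\gamma\,\nu(d\gamma)=d\gamma$. ∎

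For invertible $F$, the map $y\mapsto\int_0^\infty|\gamma\rangle\otimes w_\gamma\,d\gamma$ is therefore an isometry. Measuring the first register leaves exactly $|w_\gamma\rangle$. The outcome has distribution function $J$, so *its optimal value $J(\gamma)$ is uniform on $[0,1]$*.

To compare the outcome with a prescribed $\gamma_0>0$, we use the *excess loss*
$$\mathcal E(\gamma)=\mathcal L_{\gamma_0}(w_\gamma)-J(\gamma_0)=\|F(w_\gamma-w_{\gamma_0})\|^2+\gamma_0\|w_\gamma-w_{\gamma_0}\|^2 .$$
Because $\mathcal L_\gamma(w)$ is nondecreasing in $\gamma$,
$$\mathcal E(\gamma)\le J(\gamma)-J(\gamma_0)\qquad(\gamma_0\le\gamma\le\infty).\tag{2}$$

## III. Vector-Valued Quantum Signal Processing

A *query* to $F$ is a controlled call to an exact block-encoding $U$, with $(\langle0|\otimes I)U(|0\rangle\otimes I)=F$, or to its inverse. We may assume $U=U^\dagger$, after replacing $U$ by
$$(H\otimes I)\big(|0\rangle\langle1|\otimes U+|1\rangle\langle0|\otimes U^\dagger\big)(H\otimes I),\tag{3}$$
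where $H$ is the Hadamard gate. Let $W=(2|0\rangle\langle0|\otimes I-I)U$ be the walk operator of [21]. Then $(W+W^\dagger)/2$ maps $|0\rangle\otimes v$ to $|0\rangle\otimes Fv$. We use the following form of the results in [16, 17], and include its short proof.

**Theorem 2.** *Let $P(z)=\sum_{n=-d}^dP_nz^n$ have coefficients in a Hilbert space $\mathcal H$, with $\|P(z)\|\le1$ for $|z|=1$. With $O(d)$ queries one can implement exactly an isometry*
$$\psi\mapsto\sum_nP_n\otimes W^n\psi+|\bot\rangle\otimes\psi',$$
*where $|\bot\rangle$ is orthogonal to $\mathcal H$. The auxiliary register is the span of $|\bot\rangle$ and the $P_n$.*

*Proof.* The Fejér–Riesz theorem gives a polynomial $Q$ of degree at most $2d$ with $|Q|^2=1-\|P\|^2$ on the unit circle. So $A(z)=z^dP(z)+Q(z)|\bot\rangle$ has unit norm there.

If $A$ has degree $r\ge1$, the coefficient of $z^r$ in $\|A\|^2$ shows that $A_0\perp A_r$. Let $E$ project onto $A_r$. Then $A=(zE+I-E)A'$, where $A'=(z^{-1}E+I-E)A$ is a unit-norm polynomial of smaller degree. By induction, $A$ is a product of at most $2d$ such factors applied to a unit vector. Each factor is one controlled $W$. Finally, apply $W^{-d}$. ∎

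Substituting $\lambda=(z+z^{-1})/2$, we can apply to $F$ any $\mathcal H$-valued polynomial of norm at most 1 on $[-1,1]$. Outside the branch $\bot$, the block-encoding register returns to $|0\rangle$.

## IV. Quantum Data Fitting Algorithm

We measure $\gamma$ in stages, from large values to small ones. The next lemma removes the poles of the stage operators. Its error vanishes at $\lambda=0$, which will help keep errors from accumulating.

**Lemma 3.** *For $0<\mu\le1$ and $0<\eta\le1/2$, there is an even real polynomial $e_{\mu,\eta}$ of degree $O(\mu^{-1}\log(1/\eta))$ such that*
$$e_{\mu,\eta}(\pm\mathrm i\mu)=1,\qquad|e_{\mu,\eta}(\lambda)|\le\frac{\eta\lambda^2}{\lambda^2+\mu^2}\quad\text{on }[-1,1].$$

*Proof.* Let $G(\lambda)=(1-T_d(1-2\lambda^2))/2$, where $T_d$ is the Chebyshev polynomial. Since $G(\sin\theta)=\sin^2d\theta$,
$$0\le G(\lambda)\le\min\{1,d^2\lambda^2\}\le(1+d^2\mu^2)\frac{\lambda^2}{\lambda^2+\mu^2}.$$
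Also $-G(\pm\mathrm i\mu)=\sinh^2(d\operatorname{arsinh}\mu)\ge\sinh^2(d\mu/2)$. Take $e_{\mu,\eta}=G/G(\mathrm i\mu)$ with $d=\lceil c\mu^{-1}\ln(1/\eta)\rceil$ for a large constant $c$. ∎

Let $\mu_j=2^{-j}$ for $j\ge0$. Stage $j$ handles the interval $\Gamma_j$, where $\Gamma_0=[1,\infty)$ and $\Gamma_j=[\mu_j^2,\mu_{j-1}^2)$ for $j\ge1$. Put $\Lambda_{-1}=1$ and $\Lambda_j=\mu_j/(\mu_j+\mathrm i\lambda)$. The ideal operators for continuing, and for stopping with $\gamma\in\Gamma_j$, are
$$C_j=\frac{\Lambda_j}{\Lambda_{j-1}}=\begin{cases}\Lambda_0,&j=0,\\(1+\Lambda_j)/2,&j\ge1,\end{cases}\qquad S_\gamma=\frac{K_\gamma}{\Lambda_{j-1}}.\tag{4}$$

Fix $0<\epsilon\le1/10$ and $\eta=\epsilon/1000$. Define $\tilde C_j$ by replacing $\Lambda_j$ with $(1-e_{\mu_j,\eta})\Lambda_j$ in the two cases of Eq. (4). For $\gamma\in\Gamma_j$, let $t_\gamma=1-(\lambda^2+\gamma)p_\gamma$, where
$$p_\gamma=\frac1{1+\gamma}\quad(j=0),\qquad p_\gamma=\frac{1-e_{\mu_{j-1},1/2}(\lambda)}{\lambda^2+\mu_{j-1}^2}\quad(j\ge1).$$
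On $[-1,1]$ we have $(\lambda^2+\gamma)p_\gamma\in[1/8,3/2]$, so $|t_\gamma|\le7/8$. With $M=\lceil\log_{8/7}(1/\eta)\rceil$, define
$$\tilde S_\gamma=(1-4\eta)(1-t_\gamma^M)S_\gamma=(1-4\eta)\,\frac{\lambda p_\gamma}{\Lambda_{j-1}}\sum_{n<M}t_\gamma^n.\tag{5}$$

Both $\tilde C_j$ and $\tilde S_\gamma$ are polynomials in $\lambda$ of degree $O(2^j\log(1/\epsilon))$. As functions of $\gamma$, the coefficients of $\tilde S_\gamma$ lie in the span of $1,\dots,\gamma^{M-1}$ if $j\ge1$, and of $(1+\gamma)^{-1},\dots,(1+\gamma)^{-M}$ if $j=0$. The auxiliary register below thus has dimension at most $M+2$.

> **Algorithm 1: Quantum data fitting without post-selection**
>
> **Input:** One copy of $|y\rangle$, a block-encoding of $F$, and precision $\epsilon$.
>
> **Output:** A value $\gamma$ and a state close to $|w_\gamma\rangle$.
>
> For $j=0,1,2,\dots$:
> 1. Apply Theorem 2 to the polynomial $\tilde C_j\oplus(\gamma\mapsto\tilde S_\gamma)$, with values in $\mathbb C\oplus L^2(\Gamma_j)$.
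> 2. Measure whether the auxiliary register lies in $\mathbb C$, in $L^2(\Gamma_j)$, or along $|\bot\rangle$.
> 3. In the first case, go to the next stage.
> 4. In the second case, measure the coordinate $\gamma$ and return it with the data register.
> 5. In the third case, draw $\gamma$ from the density $\pi_j\propto\gamma^{-2}$ on $\Gamma_j$ and return it with the data register.

**Theorem 4.** *Algorithm 1 halts with probability exactly $1-J(0)$, which is 1 for invertible $F$. Moreover:*

1. *The density of $\gamma$ lies between $(1-\epsilon)\|w_\gamma\|^2$ and $(1+\epsilon)\|w_\gamma\|^2$.*
2. *Conditioned on any outcome $\gamma$, the output is within trace distance $\epsilon$ of $|w_\gamma\rangle$.*
3. *A run with outcome $\gamma$ makes $O((1+\gamma^{-1/2})\log(1/\epsilon))$ queries. For invertible $F$, the expected number is $O(y^\dagger|F|^{-1}y\,\log(1/\epsilon))$.*

The last bound is $O(\kappa\log(1/\epsilon))$ when all $|\lambda_i|\ge1/\kappa$. The algorithm needs neither $\kappa$ nor a norm estimate.

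*Proof.* We analyze correctness first and complexity afterwards. Throughout, $\lambda\in[-1,1]$.

*Each stage is admissible.* Put $s_j=\lambda^2/(\lambda^2+\mu_j^2)=1-|\Lambda_j|^2$ and $\sigma_j=1-|C_j|^2$. Eq. (1) gives $\int_{\Gamma_j}|S_\gamma|^2d\gamma=\sigma_j$. Direct computation gives $\sigma_0=s_0$ and $\sigma_j=\frac34s_j$ for $j\ge1$. Since $|C_j|\ge1/2$ for $j\ge1$, Lemma 3 yields
$$|\tilde C_0/C_0-1|\le\eta s_0,\qquad|\tilde C_j/C_j-1|\le\eta s_j|\Lambda_j|\quad(j\ge1).\tag{6}$$
Thus $\big||\tilde C_j|^2-|C_j|^2\big|\le3\eta s_j\le4\eta\sigma_j$. By Eq. (5) and $|t_\gamma^M|\le\eta$,
$$(1-10\eta)\sigma_j\le\int_{\Gamma_j}|\tilde S_\gamma|^2d\gamma\le(1-4\eta)\sigma_j.$$
Consequently
$$\Delta_j:=1-|\tilde C_j|^2-\int_{\Gamma_j}|\tilde S_\gamma|^2d\gamma\in[0,14\eta\sigma_j].\tag{7}$$
So Theorem 2 applies. By unitarity, the branch $\bot$ has probability $\psi^\dagger\Delta_j(F)\psi$ on a state $\psi$.

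*Errors do not accumulate.* At $\lambda=0$ every $\tilde C_j$ equals 1. For $\lambda\ne0$ we have $s_j|\Lambda_j|\le\min\{\lambda^2/\mu_j^2,\ \mu_j/|\lambda|\}$. Splitting the sum at $\mu_j=|\lambda|$ gives two geometric series, so the errors in Eq. (6) total at most $(\frac12+\frac43+2)\eta<4\eta$. Therefore, for every $j$,
$$\Big|\prod_{l\le j}\tilde C_l-\Lambda_j\Big|\le(e^{4\eta}-1)|\Lambda_j|\le5\eta|\Lambda_j|.\tag{8}$$
The product tends to 0 for $\lambda\ne0$. Hence the probability of never halting is $\sum_{\lambda_i=0}|\beta_i|^2=J(0)$.

*The output state.* Let $\gamma\in\Gamma_j$. Step 4 produces the unnormalized vector $\tilde w_\gamma=\tilde S_\gamma(F)\prod_{l<j}\tilde C_l(F)\,y$. Eqs. (5) and (8) bound the relative error at each eigenvalue by $(1+5\eta)^2-1$, so
$$\|\tilde w_\gamma-w_\gamma\|\le11\eta\|w_\gamma\|.$$

For Step 5, fix $\lambda\ne0$ and compare the probability densities $\pi_j$ and $|S_\gamma|^2/\sigma_j$ on $\Gamma_j$. Their ratio is proportional to $(1+\lambda^2/\gamma)^2$, which varies by a factor of at most 16. Thus $\sigma_j\pi_j(\gamma)\le16|S_\gamma|^2$, and this is trivial at $\lambda=0$. By Eqs. (7) and (8), Step 5 contributes at $\gamma$ a positive operator $\tau_\gamma$ with
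$$\operatorname{tr}\tau_\gamma\le(1+5\eta)^2\cdot14\eta\cdot16\,\|w_\gamma\|^2\le250\eta\|w_\gamma\|^2 .$$

The unnormalized output at $\gamma$ is $\tilde w_\gamma\tilde w_\gamma^\dagger+\tau_\gamma$. Its trace is within a factor $1\pm\epsilon$ of $\|w_\gamma\|^2$. After normalization, its trace distance from $|w_\gamma\rangle$ is at most $11\eta+250\eta/(1-11\eta)^2\le\epsilon$.

*Complexity.* Stages $0,\dots,j$ cost $O(2^j\log(1/\epsilon))$ queries in total, and $2^j\le\max\{1,2\gamma^{-1/2}\}$ on $\Gamma_j$. The expectation follows from item 1 and $\int_0^\infty\gamma^{-1/2}K_\gamma(\lambda)^2d\gamma=\pi/(2|\lambda|)$. ∎

With more copies we can target a prescribed objective, also for singular $F$. Below, the outcome $\gamma=\infty$ stands for the fit $w=0$. It comes with no state and is charged its full excess loss.

**Theorem 5.** *Let $\gamma_0>0$. One can output $\gamma\in[\gamma_0,\infty]$ and, for finite $\gamma$, a state within trace distance $\epsilon$ of $|w_\gamma\rangle$, with either of the following guarantees.*

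*(a) From $k$ copies of $|y\rangle$, for all $\delta\in[0,1]$,*
$$\Pr[\mathcal E>\delta]\le(1-(1-\epsilon)\delta)^k,\qquad\mathbb E\,\mathcal E\le\frac1{(1-\epsilon)(k+1)}.$$

*(b) For a given $\delta\in(0,1]$, from $O(\delta^{-1/2})$ calls to a unitary preparing $|y\rangle$ and its inverse, $\Pr[\mathcal E\le\delta]\ge3/4$.*

*Each copy or call is accompanied by $O((1+\gamma_0^{-1/2})\log(1/\epsilon))$ queries to $F$.*

*Proof.* Stop Algorithm 1 after the stage containing $\gamma_0$, and report $\infty$ unless an outcome $\gamma\ge\gamma_0$ has occurred. If $J(\gamma_0)+\delta\ge1$, every report has $\mathcal E\le\delta$ by Eq. (2). Otherwise, Eq. (1) and Theorem 4 give
$$\Pr\big[J(\gamma)\le J(\gamma_0)+\delta\big]\ge(1-\epsilon)\delta.\tag{9}$$

(a) Run this on each copy and keep the smallest report together with its state. Eqs. (2) and (9) give the tail bound, and integrating over $\delta$ gives the mean.

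(b) We have $\gamma J'(\gamma)\le1/4$ and $1-J(\gamma)\le1/\gamma$. So $[\gamma_0,\infty]$ splits, independently of the data, into finitely many intervals on each of which $J$ grows by at most $\delta/2$. Run the truncated algorithm coherently and record the index $X$ of the interval, obtaining $\sum_x\psi_x\otimes|x\rangle$.

Generalized minimum finding [22, Appendix C] uses $O(p^{-1/2})$ calls to such a circuit and its inverse, and returns some $x$ with the normalized state $\psi_x$. It guarantees $x\le x_*$ with probability at least $3/4$ whenever $\Pr[X\le x_*]\ge p$.

Let $x_*$ be the interval in which $J$ reaches $J(\gamma_0)+\delta/2$. By Eq. (9) we may take $p=(1-\epsilon)\delta/2$. Now complete the measurement of $\gamma$ on $\psi_x$. The state conditioned on $\gamma$ is that of Theorem 4, and $x\le x_*$ implies $\mathcal E\le\delta$. ∎

## V. Lower Bounds

Let $0\le\epsilon\le1/10$. A *fitter* is any quantum procedure that knows $F$ completely, outputs $\gamma\in(0,\infty]$ and, conditioned on a finite $\gamma$, outputs a state within trace distance $\epsilon$ of $|w_\gamma\rangle$. It either acts jointly on $k\ge1$ copies of $|y\rangle$, or makes $q\ge1$ controlled calls to a preparation unitary and its inverse. Put $r=k$ or $r=2q^2$, respectively.

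**Theorem 6.**

*(a) For every $k$ (or $q$) and $\zeta>0$, there are an invertible $F$, a value $\gamma_0>0$ and a random $y$ such that every fitter satisfies, for all $\delta\in[0,1]$,*
$$\Pr[\mathcal E\le\delta]\le\frac{1-(1-\delta)^k}{1-\epsilon}+\zeta,\qquad\text{respectively}\qquad\Pr[\mathcal E\le\delta]\le\frac{8q^2\delta}{1-\epsilon}+\zeta.$$

*(b) For $\kappa\ge1000$ there is an $F$ of condition number at most $\kappa$ on which every fitter has an input $y$ with*
$$\Pr[g\le\gamma\le100g]=O(r/\log\kappa)\quad\text{for all }g>0.$$
*This holds even if the fitter receives $y$-dependent advice from a fixed finite set. In particular, $r=\Omega(\log\kappa)$ if $\gamma$ is a finite deterministic function of the data.*

*(c) There is an $F$ of condition number $\kappa$ such that $r=\Omega(\kappa)$ whenever $\gamma$ is finite and its distribution does not depend on $y$.*

Integrating (a) gives $\mathbb E\,\mathcal E\ge\big(\frac1{k+1}-\epsilon\big)/(1-\epsilon)-\zeta$. With Theorem 5, the minimax excess loss from $k$ copies therefore tends to exactly $1/(k+1)$ as $\epsilon\to0$. Part (a) also shows that Theorem 5(b) is optimal.

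*Proof.* Each matrix below has an extra eigenvector $|0\rangle$, of eigenvalue 1, orthogonal to all the label vectors used. We prepare $y$ by the reflection $U_y=I-(|0\rangle-|y\rangle)(\langle0|-\langle y|)$, which satisfies $\|U_y-U_{y'}\|\le\sqrt2\|y-y'\|$. For $\langle y|y'\rangle\ge0$ we also have $\|y^{\otimes k}-y'^{\otimes k}\|^2\le k\|y-y'\|^2$. In both models, the purified final states thus obey
$$\|\Psi_y-\Psi_{y'}\|^2\le r\|y-y'\|^2.\tag{10}$$

For (a) and (b), let $F$ have $L$ blocks of dimension $D$, with eigenvalues $\lambda_l=R^{l-L}$ for $l=1,\dots,L$, where $R\ge10$. Let $y=L^{-1/2}\sum_lu_l$, with $u_l$ an independent uniformly random unit vector in block $l$.

For a proper subset $B$ of the blocks, let $\Pi_B=\sum_{l\in B}u_lu_l^\dagger$, and let $y^B$ be $y$ with those blocks deleted and the rest renormalized. Write $\rho$ and $\rho^B$ for the output states on $y$ and $y^B$, averaged over $\gamma$. We have $\|y-y^B\|^2\le2|B|/L$, and $\rho^B$ is independent of $\Pi_B$. So Eq. (10) gives
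$$\operatorname{tr}\Pi_B\rho\le2\operatorname{tr}\Pi_B\rho^B+\frac{4r|B|}L,\qquad\mathbb E\operatorname{tr}\Pi_B\rho^B\le\frac1D.\tag{11}$$

Let $n=n(\gamma)$ count the blocks with $\lambda_l^2\le\gamma$. For $\lambda>0$, the value $K_\gamma(\lambda)$ lies between $\frac12$ and 1 times $\min\{\lambda/\gamma,1/\lambda\}$. Hence $|w_\gamma\rangle$ has weight at most $4/(R^2-1)$ outside blocks $n$ and $n+1$, where indices $0$ and $L+1$ are ignored. If an event $A$ about $\gamma$ forces $\gamma<\infty$ and forces these blocks into $B$, then
$$\Big(1-\epsilon-\frac4{R^2-1}\Big)\Pr[A]\le\operatorname{tr}\Pi_B\rho.\tag{12}$$

(a) Take $\gamma_0=\lambda_1^2/L$, so that $J(\gamma_0)\le1/L$. Keeping only the residual term of the loss,
$$\mathcal E(\gamma)\ge\frac1L\sum_{l\le n}\Big(1+\frac{\lambda_l^2}\gamma\Big)^{-2}-\frac1L\ge\frac1L\sum_{l\le n}\Big(1-\frac{2\lambda_l^2}\gamma\Big)-\frac1L\ge\frac{n-4}L.$$
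Let $b=\lfloor\delta L\rfloor+5$. If $b\ge L$, the claimed bounds exceed 1 for large $L$. Otherwise, Eq. (12) applies to $A=\{\mathcal E\le\delta\}$ and $B=\{1,\dots,b\}$.

For calls, Eq. (11) gives $\mathbb E\operatorname{tr}\Pi_B\rho\le2/D+8q^2b/L$. For copies, multiply all $u_l$ with $l\in B$ by a common random phase. This changes neither $\Pi_B$ nor the distribution of $y$. It turns $y^{\otimes k}$ into a mixture containing $(y^B)^{\otimes k}$ with weight $(1-b/L)^k$, so
$$\mathbb E\operatorname{tr}\Pi_B\rho\le1-(1-b/L)^k+1/D.$$
Since $b/L\le\delta+5/L$, taking $L$, $R$ and $D$ large proves (a) uniformly in $\delta$.

(b) Let there be $a\ge1$ advice values. Take $R=10$, $L=1+\lfloor\log_{10}\kappa\rfloor$ and $D=aL^2$. Sum $\operatorname{tr}\Pi_B\rho^B$ over all advice values and all triples $B$ of consecutive blocks. The expected sum is at most $1/L$, so for some $y$ every term is at most $1/L$.

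On $[g,100g]$ the count $n$ takes at most two consecutive values, so Eq. (12) applies with one such triple. Together with Eq. (11), it gives $0.85\Pr[g\le\gamma\le100g]\le(2+12r)/L$.

(c) Let $F$ have eigenvectors $v_-,v_1,v_2,v_+$ with eigenvalues $\kappa^{-1},\kappa^{-1/2},\kappa^{-1/2},1$. One of the events $\gamma\ge1/\kappa$ and $\gamma\le1/\kappa$ has probability at least $1/2$. Call it $A$, and set $v=v_-$ or $v=v_+$, respectively. On $A$, the value $K_\gamma(\kappa^{-1/2})$ is at least $\sqrt\kappa/2$ times the value of $K_\gamma$ at the eigenvalue of $v$.

For $y_s\propto v+20\kappa^{-1/2}v_s$ with $s=1,2$, the solution therefore has weight at least $100/101$ on $v_s$ whenever $A$ occurs. The test "$A$ occurs and the output is $v_1$" separates the two inputs by at least $\frac12(\frac{100}{101}-2\epsilon)>\frac13$. Since $\|y_1-y_2\|^2\le800/\kappa$, Eq. (10) gives $r=\Omega(\kappa)$. ∎

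The query cost in Theorem 4 cannot be improved either, even on rare runs.

**Theorem 7.** *Let $0<g\le1$ and $0<\epsilon\le10^{-3}$. There are a known vector $y$ and a finite family of block-encoded invertible matrices with the following property. Suppose that, on each of them, an algorithm's output conditioned on $\gamma$ is within trace distance $\epsilon$ of $|w_\gamma\rangle$. Then almost every run with $\gamma\in[g/2,g]$ makes $\Omega(g^{-1/2}\log(1/\epsilon))$ queries.*

*Proof.* Let $m$ be the largest even integer with $e^{-2m\sqrt g}\ge3\epsilon$, so that $m=\Omega(g^{-1/2}\log(1/\epsilon))$. Take a cycle of large length $n\equiv2\pmod4$, with positions $-n/2<t\le n/2$ and one extra qubit. For $x\in\{0,1\}^m$, label the edges $\{s-1,s\}$ and $\{-s,1-s\}$ by $x_s$, and all other edges by 0.

Let $V$ advance the position by one and add the edge label to the qubit. Set $F=(V+V^\dagger)/2$ and $y=|0,0\rangle$. Eq. (3), with $V$ in place of $U$, is a block-encoding whose entries are affine in $x$.

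Adding $x_1\oplus\dots\oplus x_{\min\{|t|,m\}}$ to the qubit at position $t$ conjugates $V$ to the plain shift. So the eigenvalues of $F$ are $\cos(2\pi l/n)\ne0$, and at positions $|t|>m$ the qubit of $w_\gamma$ holds the parity of $x$. With $a=\operatorname{arsinh}\sqrt\gamma$, summing a geometric series gives
$$K_\gamma(\cos\theta)=\frac2{\cosh a}\sum_{t=1,3,5,\dots}(-1)^{(t-1)/2}e^{-at}\cos t\theta.$$
As $n\to\infty$, the weight of $|w_\gamma\rangle$ on $|t|>m$ therefore tends to $e^{-2am}\ge3\epsilon$, uniformly for $\gamma\in[g/2,g]$. Fix $n$ so that this weight exceeds $2\epsilon$.

Let $O$ be the projector onto $|t|>m$ tensored with Pauli $Z$. In any admissible output with $\gamma\in[g/2,g]$, the expectation of $O$ is nonzero and has sign $(-1)^{|x|}$.

Let $\rho_x$ be the unnormalized output on the event that $\gamma\in[g/2,g]$ is returned after fewer than $m/2$ queries. Then $\operatorname{tr}O\rho_x$ is a polynomial in $x$ of degree less than $m$, so $\sum_x(-1)^{|x|}\operatorname{tr}O\rho_x=0$. Every term with $\rho_x\ne0$ is positive. Hence all $\rho_x$ vanish. ∎

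## VI. Further Discussions and Conclusions

We have shown that the hyper-parameter of regularized least squares fitting can be measured, and that this removes post-selection.

*The setting of [3].* For $|\lambda_i|\in[1/\kappa,1]$,
$$J(1)-J(\kappa^{-2})=\sum_i\frac{|\beta_i|^2(\kappa^2-1)}{\lambda_i^{-2}+1+\kappa^2+\kappa^2\lambda_i^2}\ge\frac{\kappa^2-1}{2(\kappa^2+1)},\tag{13}$$
because the denominator is convex in $\lambda_i^2$. For $\kappa\ge2$, an expected $O(1)$ copies thus give a $\gamma$ in the window $[\kappa^{-2},1]$. The binary tree of [23] block-encodes $F/\|F\|_F$ [4], and rescaling $\gamma$ accordingly gives $O(\kappa\sqrt N\log(1/\epsilon))$ queries to that encoding.

The upper bounds in the table use ordinary post-selection or amplitude amplification. For the first row, $\gamma=1/\kappa$ has $\|h_\gamma(F)y\|^2\ge1/(4\kappa)$. For the second, Eqs. (1) and (13) give a $\gamma$ in the window with $\|h_\gamma(F)y\|^2=\Omega(1/\log\kappa)$, and rounding it to a power of ten loses at most a factor of 10.

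*A whole grid at once.* The function $h_\gamma(\lambda)^2$ is the logistic density at $\ln(\gamma/\lambda^2)$, whose Fourier transform is $\pi\omega/\sinh\pi\omega$. With $c=2\pi^2/\ln10$ and $\lambda\neq0$, Poisson summation gives
$$\Big|\ln10\sum_{n\in\mathbb Z}h_{10^n}(\lambda)^2-1\Big|\le2\sum_{l\ge1}\frac{lc}{\sinh lc}<0.0065.$$
So the filters $\sqrt{\ln10/1.0065}\;h_{10^n}(F)$ are outcomes of a single measurement. For invertible $F$, it turns one copy of $|y\rangle$ into a solution on the usual grid $\dots,0.01,0.1,1,\dots$ with probability above 98.7%. Every grid point is produced at no less than 57% of the rate $4\|h_\gamma(F)y\|^2$ that the filter of [3] can approach when devoted to that point alone.

*Early stopping.* For gradient descent the method has no error at all. Let $x=1-\lambda^2$, and use the Fejér–Riesz theorem to choose $c_j(z)$ with $|c_j|^2=(1+x^{2^j})/2$. Put $f_j=\prod_{l<j}c_l$, so that $|f_j|^2=2^{-j}\sum_{n<2^j}x^n$. The pair $(c_j,\ 2^{(j-1)/2}\lambda\overline{f_j})$ has unit norm on the circle and can serve as stage $j$. Stopping there costs $O(2^j)$ queries and leaves exactly the state of the iterate $\sum_{n<2^j}(I-F^2)^nFy$. For invertible $F$, the procedure halts with probability 1.

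Our algorithm does not prepare $|w_{\gamma_0}\rangle$ itself for a prescribed $\gamma_0$, and Theorem 6(c) shows that no algorithm with few copies can. The constant $1/(k+1)$ is minimax over all condition numbers. Its exact counterpart for a fixed $\kappa$ remains open.

## References

[1] A. W. Harrow, A. Hassidim and S. Lloyd, Phys. Rev. Lett. **103**, 150502 (2009).

[2] N. Wiebe, D. Braun and S. Lloyd, Phys. Rev. Lett. **109**, 050505 (2012).

[3] G. Li, Y. Wang, Y. Luo and Y. Feng, arXiv:1907.06949 (2019).

[4] S. Chakraborty, A. Gilyén and S. Jeffery, arXiv:1804.01973 (2018).

[5] S. Chakraborty, A. Morolia and A. Peduri, arXiv:2206.13143 (2022).

[6] G. H. Low and Y. Su, arXiv:2410.18178 (2024).

[7] M. Gao, Z. Ji and C. Liu, arXiv:2609.33686 (2026).

[8] A. M. Dalzell, J. Li and Y. Su, arXiv:2607.07691 (2026).

[9] A. Montanaro and C. Shao, arXiv:2210.01601 (2022).

[10] C.-H. Yu, F. Gao and Q.-Y. Wen, arXiv:1707.09524 (2017).

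[11] C. Shao and H. Xiang, arXiv:1812.09934 (2018).

[12] D. K. Hammond, P. Vandergheynst and R. Gribonval, Appl. Comput. Harmon. Anal. **30**, 129 (2011).

[13] D. Sutter, M. Berta and M. Tomamichel, Commun. Math. Phys. **352**, 37 (2017).

[14] A. Ambainis, arXiv:1010.4458 (2010).

[15] Y. Dong, D. An and M. Y. Niu, arXiv:2408.07803 (2024).

[16] L. Laneve, arXiv:2311.03949 (2023).

[17] X. Lu, Y. Liu and H. Lin, arXiv:2408.01439 (2024).

[18] C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani, SIAM J. Comput. **26**, 1510 (1997).

[19] D. W. Berry, A. M. Childs, R. Cleve, R. Kothari and R. D. Somma, arXiv:1312.1414 (2013).

[20] H. Mori, Y. Kikuchi, M. Benedetti and M. Rosenkranz, arXiv:2601.16697 (2026).

[21] G. H. Low and I. L. Chuang, Quantum **3**, 163 (2019).

[22] J. van Apeldoorn, A. Gilyén, S. Gribling and R. de Wolf, Quantum **4**, 230 (2020).

[23] I. Kerenidis and A. Prakash, arXiv:1603.08675 (2016).
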